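# The Exact Exponent of Consensus Maximisation: Tree Search Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum consensus with $p$ parameters and $k$ outliers can be solved exactly by searching a tree of about $\binom{k+p}{p}$ bases. It has been hoped that tighter A* heuristics would make this search much faster. We show that in the worst case they cannot. Deciding whether the minimum number of outliers is at most $k$ or exceeds $k+t$ is governed by the quantity $T=\binom{k+t+p}{p}/\binom{t+p}{p}$. For convex inlier regions, random sampling solves the problem with $T$ convex programs, up to polynomial factors. For linear regression we prove two matching lower bounds. The first is unconditional, holds for all $p,k,t$, and applies to algorithms that see the data through support set queries. The second applies to all algorithms and assumes the Strong Exponential Time Hypothesis (SETH). It excludes time $T^{1-\eta}$ when $t/k$ is small and $T$ exceeds a large power of $k+p$. Under SETH, exact estimation with $k=p$ therefore has base exactly $4$ per parameter, and the bound for exact estimation persists given a free admissible heuristic that never errs by more than one.

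## 1. Introduction

Much of robust estimation in computer vision amounts to counting inliers. Given data $\mathcal X=\{\mathbf x_i\}_{i=1}^N$, residuals $r_i$ and a threshold $\epsilon>0$, one seeks the model $\theta\in\mathbb R^p$ with the largest consensus. Equivalently, one computes

$$h^*(\mathcal X)=\min_{\theta}\ \big|\{i: r_i(\theta)>\epsilon\}\big| . \tag{1}$$

RANSAC [11] gives no guarantee of optimality for (1). Chin, Purkait, Eriksson and Suter [7] solved it exactly by running A* search on Matoušek's tree of bases [18]. The search is guided by an admissible heuristic, which is a lower bound on $h^*$. They observed that its speed depends on the tightness of this bound, and suggested that better heuristics could accelerate it further.

This raises three questions. Can any exact method beat the size of the tree? What does a tight heuristic cost? Would such a heuristic help if it were free?

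We study these questions through the task of separating $h^*\le k$ from $h^*>k+t$. The tolerance $t=0$ corresponds to exact estimation, and $t>0$ to computing an approximate heuristic. Define

$$T=T(p,k,t)=\frac{\binom{k+t+p}{p}}{\binom{t+p}{p}}=\prod_{i=1}^p\Big(1+\frac{k}{t+i}\Big). \tag{2}$$

For $t=0$ this is the worst-case size of the tree, up to a polynomial factor. For every $t$, known sampling estimates give a randomised algorithm with about $T$ trials (Theorem 1). Our contribution is to show that $T$ is also a lower bound, already for linear regression.

- **All algorithms.** Assume SETH, and let $L$ be the input length. For all $\eta$ and $C$, time $O(T^{1-\eta}L^C)$ is impossible whenever $t\le\delta k$ and $T\ge(k+p)^\lambda$, where $\delta>0$ and $\lambda$ depend only on $\eta$ and $C$ (Theorem 4). This holds separately along every efficiently computable sequence of parameters that is not too sparse, whatever the ratio of $k$ to $p$.
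- **Free heuristics.** For $t=0$, the same conditional bound holds given an admissible heuristic that is within one of the truth on every subset of the data (Theorem 5).
- **All tolerances.** Algorithms that access the data through support set queries, as tree search does, need $T$ queries up to a factor polynomial in $k$ and $p$. This needs no hypothesis and holds for all $p,k,t$ (Theorem 2). In this model, a heuristic with $\rho h^*\le h\le h^*$ costs $(1-\rho)^{-p}$ up to polynomial factors.

The bounds rest on one construction. A single parameter, constrained by nested inlier intervals of geometrically growing length, can record how many outliers have been spent on it. Linear regression can thus optimise over *multisets* of $k$ parameters, and there are as many of these as there are bases in the tree.

### 1.1. Related work

The number of bases with few violators was bounded in [8, 12, 18]. Chan [5] gave faster algorithms in low dimensions, and Cai et al. [3] accelerated the A* search. Chin et al. [6] showed that (1) is NP-hard, APX-hard and W[1]-hard in $p$, but fixed-parameter tractable in $k$ and $p$ together.

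For linear inequalities, Giannopoulos et al. [13] proved W[1]-hardness in the dimension. Munteanu et al. [19] recently obtained lower bounds for halfspace discrepancy with exponent $p$ from the affine degeneracy conjecture, and with exponent $p/2$ from the $k$-Sum conjecture. Their bounds are in terms of $N$.

The closest earlier route to our main theorem is through Hitting Set, which reduces to (1) with one parameter per element; see [1]. Hitting Set is as hard as exhaustive search under SETH, both for fixed solution size [20] and in terms of the universe size [9]. For fixed solution size this also holds for approximation [16]. The route encodes at most $\binom pk$ candidates. It thus has the right exponent when $k\ll p$, but never exceeds $2^p$. Our reduction borrows from [9, 20] the idea of encoding groups of Boolean variables by objects of fixed weight.

Sampling was used to approximate the number of violated constraints in fixed dimension in [2]. The tail estimate that we use is that of Gärtner and Welzl [12] and Campi and Garatti [4]. Ratios like (2) occur in information set decoding [21], and in oracle bounds for approximating subset problems [10], whose style of argument Theorem 2 follows. In planning, Helmert and Röger [14] showed that A* can remain exponential with almost perfect heuristics. Theorem 5 is a conditional analogue that applies to every algorithm.

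## 2. Background

### 2.1. Problems considered

The *inlier region* of $\mathbf x_i$ is $\{\theta: r_i(\theta)\le\epsilon\}$. Our upper bound only needs these regions to be closed and convex. Our lower bounds use linear regression, where $\mathbf x_i=(\mathbf a_i,b_i)$ is rational and

$$r_i(\theta)=|b_i-\theta^T\mathbf a_i| . \tag{3}$$

Any slab $\alpha\le \mathbf c^T\theta\le\beta$ with $\alpha<\beta$ is such a region: take $\mathbf a=2\epsilon\mathbf c/(\beta-\alpha)$ and $b=\epsilon(\alpha+\beta)/(\beta-\alpha)$. We therefore describe data by their slabs, and fix $\epsilon=1$ in all constructions. Data may be repeated.

**Definition 1 (Gap problem)** For integers $p,k\ge1$ and $t\ge0$, $\mathrm{Gap}(p,k,t)$ asks to distinguish $h^*(\mathcal X)\le k$ from $h^*(\mathcal X)>k+t$, for data with $p$ parameters.

**Definition 2 (Tightness)** A heuristic $h$ is *admissible* if $0\le h\le h^*$, and *$\rho$-tight* if also $h\ge\rho h^*$.

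The heuristic $h_{ins}$ of [7] is $1/(p+1)$-tight, since each of its increments discards at most $p+1$ data and the rest is feasible.

Logarithms are to base 2, and $\mathbb N$ contains $0$. For $u\in\mathbb N^p$ we write $|u|=\sum_j u_j$. We say that $v$ *dominates* $u$ if $u\le v$ coordinatewise.

### 2.2. LP-type problems

In a non-degenerate LP-type problem, the subsets with support set $B$ are exactly those that contain $B$ and avoid its violation set $V$. We need the following consequence, whose proof follows [4, 12].

**Lemma 1** Suppose that the subsets of a finite set $I$ are partitioned into intervals $\{R: B\subseteq R\subseteq I\setminus V\}$ with $|B|\le d$. Then:

1. At most $\binom{t+d-1}{t}$ intervals have $|V|=t$.
2. If $R$ contains each element independently with probability $q\in(0,1)$, its interval has $|V|\le t$ with probability at least $\binom{t+d-1}{t}q^d(1-q)^t$.

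**Proof** Put $y=1-q$. The interval $(B,V)$ has probability $q^{|B|}y^{|V|}$. These probabilities sum to one for every $q$, so

$$\sum_{(B,V)} y^{|V|}(1-y)^{-(d-|B|)}=(1-y)^{-d}.$$

Let $c(B,V)\ge0$ be the coefficient of $y^{t-|V|}$ in $(1-y)^{-(d-|B|)}$. Comparing coefficients of $y^t$ gives

$$\sum_{|V|\le t}c(B,V)=\binom{t+d-1}{t}.$$

Since $c(B,V)=1$ when $|V|=t$, the first claim follows. For the second, multiply by $q^dy^t$ and use $c(B,V)\,y^{t-|V|}\le q^{-(d-|B|)}$. ■

The minmax problem in [7] has $d=p+1$. For non-degenerate data, the first $k$ levels of the tree, together with its root, thus contain at most

$$\binom{k+p+1}{k}=\frac{k+p+1}{p+1}\,T(p,k,0)$$

bases.

### 2.3. Models of computation

**Definition 3 (SETH [15])** For every $\eta>0$ there is a $w$ such that no bounded-error randomised algorithm decides the satisfiability of $w$-CNF formulas with $n$ variables in time $O(2^{(1-\eta)n})$.

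Our reductions are deterministic. The weaker deterministic form of SETH therefore gives the same bounds for deterministic algorithms.

**Definition 4 (Support set queries)** The algorithm knows $N$, $p$ and $\epsilon$. A query names a set $Q$ of indices and one of three tasks:

- minimise the largest residual over $Q$;
- find the minimum norm $\theta$ for which all of $Q$ are inliers, or report that none exists;
- find the largest residual in $Q$ at a given $\theta$.

The answer includes a *support set*. This consists of at most $p+1$ data of $Q$, revealed in full, on which the task has the same optimal value or is also infeasible. Any valid answer may be returned, and only queries are counted.

The search in [7], including $h_{ins}$, fits this model. It solves minmax problems on subsets, and the violators of each basis are among the data that it has already seen and removed.

## 3. Consensus maximisation by sampling

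Alg. 1 is a sample-and-test method whose samples are, in general, not minimal.

---

**Algorithm 1** One trial for $\mathrm{Gap}(p,k,t)$

1. Put each datum into $R$ independently with probability $q=p/(k+t+p)$.
2. Compute the minimum norm point $\theta(R)$ common to the inlier regions of $R$. Fail if there is none.
3. Return $\theta(R)$ if it has at most $k+t$ outliers in $\mathcal X$. Otherwise fail.

---

**Theorem 1** Suppose that the inlier regions are closed and convex, and that $h^*(\mathcal X)\le k$. Then Alg. 1 succeeds with probability at least $1/((k+t+p+1)^2\,T)$. No non-degeneracy assumption is needed.

**Proof** Let $I$ be a maximum consensus set. With probability at least $(1-q)^k$ we have $R\subseteq I$. Given this event, $R$ is a $q$-random subset of $I$.

For the analysis only, we remove degeneracy. Replace the region of each datum in $I$ by the convex hull of those points $\theta(R)$, $R\subseteq I$, that it contains. This changes neither the points $\theta(R)$ nor their violators. Write each resulting polytope as a finite intersection of halfspaces, and push every halfspace outwards by a small generic amount. At every point, the tight halfspaces now have linearly independent normals.

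Let $\theta'(R)$ be the new minimum norm point, and let $V(R)\subseteq I$ be its set of violators. Its Lagrange multipliers are unique. Let $B(R)$ be the set of data that own a halfspace with a positive multiplier, so $|B(R)|\le p$. Every $R'$ with $B(R)\subseteq R'\subseteq I\setminus V(R)$ has the same optimum and the same multipliers. These intervals therefore partition the subsets of $I$.

As the pushes tend to zero, $\theta'(R)$ tends to $\theta(R)$. Indeed, every limit point is feasible for $R$ and has norm at most $\|\theta(R)\|$. For small pushes, $V(R)$ thus contains all violators of $\theta(R)$ in $I$.

By Lemma 1 with $d=p$, the trial succeeds with probability at least

$$\binom{t+p-1}{t}\,q^p(1-q)^{k+t}\ \ge\ \frac{\binom{t+p}{p}}{k+t+p+1}\cdot\frac{1}{(k+t+p+1)\binom{k+t+p}{p}} .\qquad■$$

For linear residuals, Step 2 takes polynomial time [17]. Repeating the trial thus solves $\mathrm{Gap}(p,k,t)$ in time $T\cdot\mathrm{poly}(L,k,t)$. In the query model, Step 3 takes at most $k+t+1$ queries, so $O((k+t+p)^3\,T)$ queries suffice for any $N$.

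## 4. Consensus maximisation over multisets

### 4.1. Ladders and cuts

Fix integers $K\ge0$ and $\omega\ge1$, and put $\Lambda=p+1$.

**Definition 5 (Box)** A *box* is a pair $(J,v)$ with $\emptyset\ne J\subseteq\{1,\dots,p\}$ and $v\in\{0,\dots,K\}^J$. A vector $u\in\mathbb N^p$ *escapes* the box if $u_j>v_j$ for some $j\in J$.

Given a family of boxes, its *ladder instance* consists of two kinds of data. For each coordinate $j$ and each $c\in\{0,\dots,K\}$, it has $\omega$ copies of the *rung*

$$0\le\theta_j\le\Lambda^c . \tag{4}$$

For each box $(J,v)$, it has $K+1$ copies of the *cut*

$$\Lambda\le\sum_{j\in J}\Lambda^{-v_j}\theta_j\le\Lambda^{K+2}. \tag{5}$$

Every coefficient has $O((K+1)\log\Lambda)$ bits.

**Lemma 2** In the ladder instance:

1. If $u$ escapes every box and $\omega|u|\le K$, then $h^*\le\omega|u|$.
2. If $h^*\le K$, then some $u$ with $\omega|u|\le h^*$ escapes every box.

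**Proof** For the first claim, set $\theta_j=\Lambda^{u_j}$. This violates exactly $u_j$ of the distinct rungs of coordinate $j$. In each cut, all terms are positive, one term is at least $\Lambda$, and the sum is at most $p\Lambda^K$. So every cut holds.

For the second claim, take an optimal $\theta$. It satisfies every cut and at least one rung of each coordinate, since otherwise it would have more than $K$ outliers. Let $u_j$ be the least $c$ for which (4) holds. Then $\theta$ violates $\omega|u|$ rungs, counted with multiplicity. If $u$ failed to escape a box, the sum in the corresponding cut would be at most $p<\Lambda$, which is impossible. ■

### 4.2. An unconditional lower bound

The search space is now the set of multisets of size $k$. We restrict to multisets with a fixed number of non-zero entries. This choice was suggested by the optimal input of the exponential noise channel [22], which has an atom at zero.

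**Lemma 3** Let $A_s$ be the set of $u\in\mathbb N^p$ with $|u|=k$ and exactly $s$ non-zero entries. A vector $v$ with $|v|=k+t$ dominates at most $\binom{t+s}{s}$ members of $A_s$. Moreover,

$$\sum_{s=1}^{\min(k,p)}\frac{|A_s|}{\binom{t+s}{s}}\ \ge\ \frac{T-1}{k}. \tag{6}$$

**Proof** Encode $u\le v$ as follows. For each $j$ in turn, write $v_j-u_j$ stars, and then write a bar if $u_j>0$. Given $v$, the string determines $u$: at coordinate $j$, read until either $v_j$ stars or a bar have been seen. The string has $t$ stars and $s$ bars, which proves the first claim.

Next,

$$|A_s|=\binom ps\binom{k-1}{s-1}\ge\frac1k\binom ps\binom ks
\qquad\text{and}\qquad
\frac{\binom ps}{\binom{t+s}{s}}=\frac{\binom{t+p}{p-s}}{\binom{t+p}{p}} .$$

Vandermonde's identity gives $\sum_{s\ge0}\binom ks\binom{t+p}{p-s}=\binom{k+t+p}{p}$. Dividing by $\binom{t+p}{p}$ and removing the term $s=0$ yields (6). ■

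**Theorem 2** For all $p,k\ge1$ and $t\ge0$, a randomised algorithm that solves $\mathrm{Gap}(p,k,t)$ for linear residuals with success probability at least $2/3$ needs, in the worst case, at least

$$\frac{T-1}{3k(p+1)\min(k,p)}$$

support set queries.

**Proof** Take $K=k+t$ and $\omega=1$. Let $\mathcal X_0$ be the ladder instance of all boxes $(\{1,\dots,p\},v)$ with $|v|=K$. No $u$ with $|u|\le K$ escapes all of them, so $h^*(\mathcal X_0)>K$.

For $|u|=k$, form $\mathcal X_u$ by replacing every cut with $v\ge u$ by the datum $(\mathbf 0,0)$, whose residual is always zero. By Lemma 2, $h^*(\mathcal X_u)\le k$.

Fix valid answers to all queries on $\mathcal X_0$. Suppose that the support set of an answer contains no replaced datum. Then the answer is also valid for $\mathcal X_u$, because residuals have only decreased and the support set still certifies optimality or infeasibility. Let the oracle for $\mathcal X_u$ return that answer in all such cases.

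The runs on $\mathcal X_0$ and $\mathcal X_u$ then agree until a cut with $v\ge u$ is revealed. For every $u$, this must happen on $\mathcal X_0$ with probability at least $1/3$.

An algorithm with $n$ queries reveals at most $n(p+1)$ cuts. By Lemma 3, for every $s$,

$$n(p+1)\binom{t+s}{s}\ \ge\ |A_s|/3 .$$

Dividing by $\binom{t+s}{s}$, summing over $s$ and applying (6) completes the proof. ■

The instances in this proof have very many data, so Theorem 2 does not bound algorithms that read their whole input. We next construct hard instances that are far smaller than $T$.

## 5. A lower bound for all algorithms

We split the parameters into $m$ groups, each of which stores part of a truth assignment as a multiset. A clause involves few groups, so it can be enforced by few boxes. An error correcting code prevents $t$ extra outliers from being used to cheat.

### 5.1. Choosing the parameters

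Each group will have $p_0$ coordinates and a budget of $k_0$ distinct rungs. The next lemma shows that this division loses almost nothing in the exponent.

**Lemma 4** For every integer $m\ge1$ and every $\zeta>0$ there are $\delta>0$ and $\lambda$ with the following property. If $t\le\delta k$ and $T\ge(k+p)^\lambda$, one can compute in polynomial time integers $\omega,k_0,p_0\ge1$ such that $mp_0<p$ and $\omega mk_0\le k$, with $\omega=1$ if $t=0$. With $\tau=\lfloor t/\omega\rfloor$, they satisfy

$$M:=\binom{k_0+\tau+p_0}{p_0}\le T^{1/m+\zeta},
\qquad
\frac{\binom{k_0+p_0-1}{k_0}}{\binom{\tau+p_0}{p_0}^2}\ge 2\,T^{1/m-\zeta}. \tag{7}$$

**Proof** Let $F(x,y)=x\log(1+y/x)+y\log(1+x/y)$, extended by continuity to $xy=0$. This function is symmetric, non-decreasing, homogeneous of degree one, and subadditive in each argument. We use the standard bounds

$$y\log(1+x/y)\le F(x,y)\le y\log\big(e(1+x/y)\big) \tag{8}$$

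and, for integers $x$ and $y$,

$$F(x,y)-\log(x+y+1)\le\log\binom{x+y}{y}\le F(x,y). \tag{9}$$

Let $\sigma>0$ be small in terms of $m$ and $\zeta$. Choose a rational $\gamma\in(0,1)$, then $\delta$, then $\lambda$, so that

$$\gamma\log(2e/\gamma)\le\sigma,\qquad \log(2e/\gamma)\le\sigma\log(1/\delta),\qquad \lambda\ge1/\sigma .$$

In particular $\delta\le\gamma/(2e)$ and $1\le\log(k+p)\le\sigma\log T$. Put

$$\omega=\max\{1,\lceil t/(\gamma p)\rceil\},\qquad \kappa=k/\omega,\qquad \mu=\min(\kappa,p),\qquad \Phi=F(\kappa,p).$$

The constants in $O(\cdot)$ below are absolute.

*Step 1: the tolerance is negligible.* We have $t/\omega\le\gamma\mu$ and $\Phi\ge\mu\log(1+p/\mu)\ge\mu$. By (8),

$$F(t/\omega,p)\le\gamma\mu\log(e/\gamma)+\gamma\mu\log(1+p/\mu)\le\sigma\Phi . \tag{10}$$

*Step 2: $\Phi=(1+O(\sigma))\log T$.* Let $D=F(k+t,p)-F(t,p)$. By (9),

$$|\log T-D|\le\log(k+t+p+1)\le2\sigma\log T .$$

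If $\omega=1$, then subadditivity and (10) give $(1-\sigma)\Phi\le D\le\Phi$.

If $\omega\ge2$, then $t>\gamma p$. Put $x=k/t\ge1/\delta$. Both $\kappa/p$ and $k/(t+p)$ lie in $[\gamma x/2,\,x]$. By (8), both $\Phi/p$ and $D/p$ are within $\log(2e/\gamma)\le\sigma\log x$ of $\log x$. This proves the claim in both cases.

*Step 3: rounding.* The bounds on $\kappa$ show that $\mu\ge1$. By (8),

$$\Phi\le\mu\log(e(k+p))\le3\mu\sigma\log T .$$

For small $\sigma$ we have $\Phi\ge\frac12\log T$, so $\mu\ge1/(6\sigma)>m$. Set $k_0=\lfloor\kappa/m\rfloor$ and $p_0=\lfloor(p-1)/m\rfloor$. These are at least $(1-m/\mu)$ times $\kappa/m$ and $p/m$ respectively. Hence

$$(1/m-6\sigma)\,\Phi\le F(k_0,p_0)\le\Phi/m .$$

By (9), (10) and subadditivity, $\log M\le\Phi/m+\sigma\Phi$. The logarithm of the ratio in (7) is at least

$$F(k_0,p_0)-2\log(k+p)-2\sigma\Phi .$$

Both bounds equal $(1/m+O(\sigma))\log T$. Taking $\sigma$ small enough gives (7). ■

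### 5.2. Encoding a formula

**Theorem 3** For every $w\ge1$ and $\xi\in(0,1)$ there are $\delta>0$ and $\lambda$ with the following property. Let $t\le\delta k$ and $T\ge(k+p)^\lambda$. Any $w$-CNF formula with $n\le(1-\xi)\log T$ variables and distinct non-empty clauses can be converted, deterministically and in time $O(T^\xi)$, into linear regression data $\mathcal X$ with $p$ parameters such that

- $h^*(\mathcal X)\le k$ if the formula is satisfiable;
- $h^*(\mathcal X)>k+t$ otherwise.

**Proof** Apply Lemma 4 with $m=\lceil4(w+1)/\xi\rceil$ and $\zeta=\xi/m$. Then $M\le T^{2/m}$. Call $v\in\mathbb N^{p_0}$ *small* if $|v|\le k_0+\tau$. There are exactly $M$ small vectors.

*The code.* Greedily choose a maximal set of *codewords* $u\in\mathbb N^{p_0}$ with $|u|=k_0$, such that no small vector dominates two of them. If a small vector dominates both $u$ and $u'$, then $u'=u+y-z$ with $y,z\in\mathbb N^{p_0}$ and $|y|=|z|\le\tau$. Each choice thus excludes at most $\binom{\tau+p_0}{p_0}^2$ vectors. By (7), there are at least $2T^{(1-\xi)/m}\ge2^{\lceil n/m\rceil}$ codewords.

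Split the variables into $m$ groups of size at most $\lceil n/m\rceil$. Give the groups disjoint sets $J_1,\dots,J_m\subseteq\{1,\dots,p-1\}$ of $p_0$ coordinates each. Within each group, give distinct codewords to the truth assignments of its variables.

A small vector is *readable* for group $g$ if it dominates a codeword used by that group. Its *reading* is the corresponding assignment, which is unique. Alg. 2 constructs the data.

---

**Algorithm 2** Construction of $\mathcal X$

1. For each group $g$ and each small $v$ that is not readable for $g$, create the *group box* $(J_g,v)$.
2. For each clause, let $G$ be the set of groups that contain its variables. For each tuple $(v_g)_{g\in G}$ of readable vectors whose readings falsify the clause, create the *clause box* $\big(\bigcup_{g\in G}J_g,\ (v_g)_{g\in G}\big)$.
3. Form the ladder instance of these boxes with $K=k+t$ and multiplicity $\omega$.
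4. Add $k-\omega mk_0$ *padding* data $(\mathbf 0,2)$, which are outliers for every $\theta$.

---

*Completeness.* Given a satisfying assignment, let $u$ consist of its codewords $u_g$, with zeros in the unused coordinates. A small vector that dominates $u_g$ is readable, and its reading is the given assignment on group $g$. Hence $u$ escapes every group box and every clause box. Lemma 2 gives

$$h^*(\mathcal X)\le\omega mk_0+(k-\omega mk_0)=k .$$

*Soundness.* Suppose that $h^*(\mathcal X)\le k+t$. After subtracting the padding, Lemma 2 gives a vector $u$ that escapes all boxes and has $|u|\le mk_0+\tau$. Write $u_g$ for its restriction to $J_g$.

If $|u_g|<k_0$, then $u_g$ is small and not readable. So $(J_g,u_g)$ is a group box that $u$ does not escape, a contradiction. Thus $|u_g|\ge k_0$ for every $g$, which forces every $u_g$ to be small.

By the same argument, every $u_g$ is readable. If their readings falsified a clause, the tuple $(u_g)_{g\in G}$ would define a clause box that $u$ does not escape. The readings therefore satisfy the formula.

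*Running time.* There are at most $(2n+1)^w$ clauses, and hence at most $mM+(2n+1)^wM^w$ boxes. The whole construction takes time

$$M^{w+1}(\log T)^{O(w)}(k+p)^{O(1)} .$$

The first factor is at most $T^{\xi/2}$. After increasing $\lambda$, the rest is $O(T^{\xi/2})$. ■

### 5.3. Optimality of tree search

We want a lower bound that holds separately for each way in which the parameters can grow.

**Definition 6 (Regime)** A *regime* is a sequence of triples $(p_i,k_i,t_i)$, computable in time polynomial in $i$, such that $2^i\le T(p_i,k_i,t_i)\le4^i$ for all large $i$.

The condition on $T$ only fixes the indexing and prevents large gaps. For example, $k=\lfloor\beta p\rfloor$ with $t=0$ gives a regime for each rational $\beta>0$. So do fixed $p$ with growing $k$, and fixed $k$ with growing $p$.

**Theorem 4** Assume SETH. For every $\eta\in(0,1)$ and $C\ge1$ there are $\delta>0$ and $\lambda$ with the following property. Take any regime in which $t\le\delta k$ and $T\ge(k+p)^\lambda$ for all large $i$. Then no bounded-error algorithm solves $\mathrm{Gap}(p,k,t)$ for linear residuals on that regime in time $O(T^{1-\eta}L^C)$.

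**Proof** We may assume that $\eta$ and $C$ are rational. Let $w$ be the width that SETH provides for $\eta/5$. Put $\xi=\eta/(2C+4)$, and take $\delta$ and $\lambda$ from Theorem 3. Suppose that such an algorithm exists.

Given a $w$-CNF formula with $n_0$ variables, use the triple with index $i=\lfloor n_0/2\rfloor$. Then $2^{n_0/2-1}\le T\le2^{n_0}$. Put $n=\lfloor(1-\xi)\log T\rfloor$.

Enumerate all assignments to $n_0-n$ of the variables. For each one, simplify the formula. Unless an empty clause appears, apply Theorem 3 and run the assumed algorithm. Repeating each run $O(n_0)$ times makes the total error probability small.

Since $L=O(T^\xi)$, the total time is, up to a factor polynomial in $n_0$,

$$2^{n_0-n}\,T^{1-\eta+C\xi}=O\big(2^{n_0}\,T^{-\eta+(C+1)\xi}\big)=O\big(2^{(1-\eta/4)n_0}\big). \tag{11}$$

This contradicts the choice of $w$. ■

### 5.4. Almost perfect heuristics

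A* evaluates its heuristic on subsets of the data. Call $h$ *almost perfect* if it is admissible and $h(\mathcal Q)\ge h^*(\mathcal Q)-1$ for every $\mathcal Q\subseteq\mathcal X$. A perfect heuristic would solve the problem in a single call. An error of one can remove all of this advantage.

**Theorem 5** For $t=0$, Theorem 4 remains true if the algorithm may call an almost perfect heuristic at unit cost. The algorithm is required to be correct for every such heuristic.

**Proof** Here $\omega=1$, $\tau=0$ and $K=k$. Coordinate $p$ belongs to no group. We modify Alg. 2 in two ways. We keep only the lowest rung $0\le\theta_p\le1$ of this coordinate, and we add the coordinate to every clause box with $v_p=0$.

*The reduction is still correct.* Completeness holds with $\theta_p=1$. Conversely, let $\theta$ have at most $k$ outliers. As in Lemma 2, it satisfies every cut and defines $u_j$ for $j<p$. The group boxes force $|u_g|\ge k_0$ for each $g$. Together with the padding, this accounts for all $k$ outliers. The rung of coordinate $p$ is therefore satisfied, so we may set $u_p=0$, and soundness follows as before.

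*The heuristic.* For $\mathcal Q\subseteq\mathcal X$, let $\mathcal Q_g$ consist of the rungs of $J_g$ and the cuts of the group boxes of $g$ that lie in $\mathcal Q$. Define

$$h(\mathcal Q)=\#\{\text{padding data in }\mathcal Q\}+\sum_{g=1}^m h^*(\mathcal Q_g).$$

The sets involved are disjoint, so $h$ is admissible.

Take an optimum for each $\mathcal Q_g$, and clip its coordinates to $[0,\Lambda^{K+1}]$. This loses no rung. It also loses no cut, for the following reason. After clipping, all terms in (5) are non-negative and their sum is at most $p\Lambda^{K+1}$. If some coordinate was lowered, its term is at least $\Lambda$. Otherwise the sum has not decreased.

Now set $\theta_p=\Lambda$, and set the other unused coordinates to $1$. This satisfies the cuts of all clause boxes, at the cost of the single rung of coordinate $p$. Hence $h^*(\mathcal Q)\le h(\mathcal Q)+1$.

*Evaluating the heuristic.* Any codeword used by group $g$ shows that $h^*(\mathcal Q_g)\le k_0$. Raising a coordinate within $[0,\Lambda^{K+1}]$ loses no cut. So some optimum has each coordinate at the top of the narrowest rung in $\mathcal Q$ that it satisfies, or at $\Lambda^{K+1}$ if it satisfies none.

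Such a point is determined by the number of violated rungs of $\mathcal Q$ in each coordinate. These numbers sum to at most $k_0$, so there are at most $M$ points to test. Thus $h(\mathcal Q)$ can be computed in time $O(T^\xi)$.

We can therefore answer the heuristic calls ourselves in the proof of Theorem 4. This replaces $C+1$ by $C+2$ in (11), which our choice of $\xi$ allows. ■

## 6. Results

We now specialise the theorems to the questions of Sec. 1. All statements in this section concern linear residuals.

### 6.1. Exact estimation

**Corollary 1** Fix a rational $\beta>0$, and let $c(\beta)=(1+\beta)^{1+\beta}/\beta^\beta$. Deciding whether $h^*\le\lfloor\beta p\rfloor$ takes randomised time $c(\beta)^p\,\mathrm{poly}(L)$. Under SETH, no smaller base is possible, even with a free almost perfect heuristic.

**Proof** By (9), $T$ equals $c(\beta)^p$ up to a polynomial factor. It therefore exceeds every fixed power of $k+p$ for large $p$. Apply Theorems 1, 4 and 5. ■

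For $k=p/2$, $k=p$ and $k=2p$, the optimal bases are $3\sqrt3/2$, $4$ and $27/4$. All three exceed the limit of $2$ for reductions from Hitting Set.

The same lower bounds on running time apply to two related problems. The first is quantile regression, since the $(N-k)$-th smallest residual can be made at most $\epsilon$ exactly when $h^*\le k$. The second is linear programming with $k$ violations, since a slab consists of two inequalities of which at most one can fail.

### 6.2. The price of tightness

**Corollary 2** Fix a rational $\rho\in(0,1)$.

1. A value that is $\rho$-tight with high probability can be computed in time $(1-\rho)^{-p}\,\mathrm{poly}(L)$, or with $(1-\rho)^{-p}\,\mathrm{poly}(p,h^*)$ support set queries.
2. Computing such a value needs $\Omega((1-\rho)^{-p}/p^5)$ support set queries in the worst case.
3. Under SETH, for all $\eta>0$ and $C$, time $O((1-\rho)^{-(1-\eta)p}L^C)$ is impossible once $\rho$ is close enough to $1$.

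**Proof** For the first claim, return $0$ if the data are feasible. Otherwise run repeated trials of Alg. 1 for $k=1,2,\dots$, with $t=\lfloor k(1-\rho)/\rho\rfloor$, and return the first $k$ that succeeds. This value always satisfies $h^*\le k+t\le k/\rho$. It satisfies $k\le h^*$ with high probability. By (2),

$$T\le\Big(1+\frac{k}{t+1}\Big)^p\le(1-\rho)^{-p}.$$

For the other claims, take $k=p^2$ and $t=\lceil k(1-\rho)/\rho\rceil$. A $\rho$-tight value is at most $k$ if $h^*\le k$, and exceeds $k$ if $h^*>k+t$. By (2), $T=\Theta((1-\rho)^{-p})$, with constants depending on $\rho$. Theorem 2 gives the second claim. For $\rho$ close to $1$ and large $p$ we have $t\le\delta k$, so Theorem 4 gives the third. ■

At $\rho=1/(p+1)$, the tightness guaranteed by $h_{ins}$, the factor $(1-\rho)^{-p}$ is less than $e$. At $\rho=1/2$ it is $2^p$, and at $\rho=0.9$ it is $10^p$.

## 7. Conclusions

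We have shown that the ratio $T(p,k,t)$ gives the query complexity of consensus maximisation with tolerance $t$, up to polynomial factors. Under SETH it also gives the exact exponent of the running time, provided that $t/k$ is small and $T$ is superpolynomial in $k+p$. In that range no exact algorithm improves on the exponent of the basis tree, even with an almost perfect heuristic.

These are worst-case results. Our instances contain repeated data and coefficients of very different magnitudes, and Theorem 4 says nothing about a particular small dimension such as $p=3$ or $p=8$. They are consistent with the speed of A* on real data, but show that a general explanation of that speed must use properties of the data. Whether $T$ is also optimal for all algorithms when $t$ is comparable to $k$, or larger, remains open.
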